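# The Price of Averaging Expert Predictions in All Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with $n$ experts under the square loss, with outcomes and advice in the unit ball of $\mathbf R^k$. Kivinen and Warmuth showed that weighted averaging keeps the loss in each coordinate within $8\ln n$ of the loss of the best expert for that coordinate. We show that averaging cannot do this in all directions at once. For $2\le k\le n$, every averaging algorithm that fixes its weights before seeing the current advice can be made to lose $\Omega(k\ln n/\ln k)$ in a direction where one expert loses nothing. The weights may be arbitrary matrices, updated by any rule. In contrast, if the expert's loss is multiplied by a fixed $a>1$, an average followed by one projection has additional loss $O(\ln(nk))$ in every direction. This is optimal for predictions in the ball. For fixed $a>1$ and $k=n$, the best additional loss is $\Theta(n)$ for averaging and $\Theta(\ln n)$ in general.

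## 1 Introduction

In prediction with expert advice, a learner repeatedly sees the predictions of $n$ experts, makes its own prediction, and then observes the outcome. Its goal is to lose little more than the best expert. For the square loss on $[-1,1]$, Vovk's Aggregating Algorithm has additional loss $2\ln n$ [Vov90], which is asymptotically optimal [HKW98]. Kivinen and Warmuth [KW99] replaced its nonlinear prediction by a weighted average and obtained $8\ln n$. Thus averaging costs at most a factor of four.

For vector outcomes they also considered WAA($k$), which runs one copy of their algorithm per coordinate [KW99, Sect. 6]. Write $\mathrm{Loss}^u$ for the total squared error in the direction $u$. On the unit ball, WAA($k$) satisfies

$$\mathrm{Loss}^u_{\mathrm{WAA}(k)}(S)\le \mathrm{Loss}^u_{\mathcal E_i}(S)+8\ln n \tag{1}$$

for every trial sequence $S$, expert $\mathcal E_i$ and coordinate axis $u$. It therefore profits from experts that are good in only some coordinates.

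Neither the ball nor the square loss has preferred axes. An expert may predict the difference of two coordinates well while predicting each of them badly. We therefore ask how far (1) extends to a bound

$$\mathrm{Loss}^u_A(S)\le a\,\mathrm{Loss}^u_{\mathcal E_i}(S)+r\qquad\text{for all $i$ and all unit vectors } u. \tag{2}$$

No algorithm achieves (2) with $a=1$ and $r$ independent of the number of trials, even for $n=k=2$. We therefore mostly think of $a$ as a constant slightly above 1.

Our main result is that averaging now costs much more than a constant factor. For $2\le k\le n$ and any $a$, an algorithm that chooses its weights before seeing the current advice needs $r=\Omega(k\ln n/\ln k)$. Up to the factor $\ln k$, its additional loss in a single direction is as large as the bound for WAA($k$) summed over all coordinates. Yet for fixed $a>1$, projecting a suitable average back onto the ball gives $r=O(\ln(nk))$.

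We also give two averaging algorithms for fixed $a>1$. The first shows that the lower bound is tight for $k=n$. The second shows that the lower bound for $\ell\ge k^2$ trials is tight when there are enough experts. Finally, we show that for arbitrary algorithms a value of $r$ independent of $k$ must be linear in $n$.

The closest earlier work concerns several losses at once. For binary outcomes and $M$ mixable proper losses, Chernov and Vovk [CV09] obtain additional loss of order $\ln(nM)$. Liu, Luo and Ratliff [LLR26] treat all such losses together, and find a rate of $\ell^{1/3}$ up to logarithmic factors. Both use nonlinear predictions. In our problem, discretizing the sphere to get finitely many losses would add a term of order $k\ln\ell$, which the projected average avoids.

Our lower bound uses Hadamard matrices, as do the bounds that separate additive from multiplicative updates [KWA97, WV05]. Those bounds restrict the update, whereas ours allows every update and restricts only the prediction. Its geometric ingredient is Sobczyk's observation [Sob41] that Hadamard matrices give subspaces of $\ell_\infty$ onto which every linear projection has large norm. We force the learner's weights to resemble such a projection, and repeat this at finer and finer scales so that the errors accumulate in one direction.

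Sect. 2 describes the setting and the algorithms, and Sect. 3 states the bounds. The main lower bound is proved in Sect. 4, the upper bounds in Sect. 5, and the lower bounds for arbitrary algorithms in Sect. 6.

## 2 The Setting and the Algorithms

Let $B$ be the Euclidean unit ball of $\mathbf R^k$, let $b_1,\dots,b_k$ be the standard basis, and let $n\ge2$. In trial $t$ the algorithm receives $x_{t,1},\dots,x_{t,n}\in B$, predicts $\widehat y_t\in\mathbf R^k$, and receives $y_t\in B$. Define the errors and error matrices

$$\varepsilon_{t,0}=\widehat y_t-y_t,\qquad \varepsilon_{t,i}=x_{t,i}-y_t\quad(i\ge1),\qquad C_{t,i}=\sum_{s<t}\varepsilon_{s,i}\varepsilon_{s,i}^{\mathrm T}\quad(i\ge0).$$

For any $u\in\mathbf R^k$, put $\mathrm{Loss}^u_A(S)=\sum_t(u\cdot\varepsilon_{t,0})^2$ and $\mathrm{Loss}^u_{\mathcal E_i}(S)=\sum_t(u\cdot\varepsilon_{t,i})^2$. Sums over $i$ run over the experts, and we drop $t$ when discussing a single trial.

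An *averaging algorithm* predicts with

$$\widehat y_t=\sum_i W_{t,i}\,x_{t,i},$$

where the $k\times k$ matrices $W_{t,i}$ sum to the identity and depend only on the trials before $t$. They need not be symmetric, positive or bounded. The Weighted Average Algorithm of [KW99] uses multiples of the identity, and WAA($k$) uses diagonal matrices. All algorithms in this paper are deterministic.

Given positive semidefinite matrices $M_{t,i}$, consider

$$J_t(z)=\sum_i(z-x_{t,i})^{\mathrm T}M_{t,i}(z-x_{t,i}). \tag{3}$$

If $\sum_iM_{t,i}$ is invertible, the minimizer of $J_t$ over $\mathbf R^k$ is the average $(\sum_iM_{t,i})^{-1}\sum_iM_{t,i}x_{t,i}$. The minimizer over $B$ is the projection of this average onto $B$ in the norm defined by $\sum_iM_{t,i}$. Figure 1 gives an algorithm of each kind. Only BAA is an averaging algorithm. For $k=1$, both reduce to the Weighted Average Algorithm.

> Fix $a>1$ and let $\gamma=1-1/a$.
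>
> **Projected Average Algorithm (PAA).** Let $\alpha=\frac18\ln(1+\gamma)$ and $\beta=\frac18\ln a$. In trial $t$:
> 1. Set $M_{t,i}=\exp(\alpha C_{t,0}-\beta C_{t,i})$.
> 2. Predict with the minimizer of $J_t$ over $B$.
>
> **Barrier Average Algorithm (BAA).** Let $\alpha=\gamma/4$ and $\beta=\frac14\ln a$. In trial $t$:
> 1. Find a positive definite $Z_t$ that minimizes
> $$\Phi_t(Z)=\ln\sum_i\operatorname{tr}\exp(\alpha C_{t,0}-\beta C_{t,i}+Z)-\ln\det Z.$$
> 2. Set $M_{t,i}=\exp(\alpha C_{t,0}-\beta C_{t,i}+Z_t)$, and rescale by a common factor so that $\sum_i\operatorname{tr}M_{t,i}=1$.
> 3. Predict with the minimizer of $J_t$ over $\mathbf R^k$.

**Fig. 1.** Two algorithms with matrix weights

## 3 Loss Bounds

We begin with the main lower bound. The comparison expert in it has no loss, so it applies to (2) for every $a$.

**Theorem 1.** *Let $m$ be a power of two and $d$ a positive integer, and assume $k>m$ and $n\ge(8m)^d$. There is a set $U$ of at most $n$ unit vectors with the following property. For every averaging algorithm $A$ there are a sequence $S$ of at most $2dm^2\,81^d$ trials, a direction $u\in U$ and an expert $\mathcal E_i$ such that*

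$$\mathrm{Loss}^u_{\mathcal E_i}(S)=0\qquad\text{and}\qquad \mathrm{Loss}^u_A(S)\ge md/65.$$

With a projection, logarithmic bounds become possible.

**Theorem 2.** *(a) For $a>1$, PAA satisfies (2) on every sequence with $r=\frac{12a}{a-1}\ln(nk)$.*

*(b) For every finite set $U$ of unit vectors, some algorithm with predictions in $B$ satisfies the inequality in (2) on every sequence, for all $i$ and all $u\in U$, with $a=1$ and $r=8\ln(n|U|)$.*

Part (b) is a vector version of the bound of [CV09]. We include it because it gives $a=1$ and $r\le16\ln n$ for the set $U$ of Theorem 1. Hence the separation also holds for bounds of exactly the form (1), with the directions announced in advance.

The next theorem shows what averaging can achieve.

**Theorem 3.** *Let $a>1$.*

*(a) Some averaging algorithm satisfies (2) on every sequence with $r=\frac a{a-1}(n-1)$.*

*(b) On every sequence of at most $\ell$ trials, BAA satisfies (2) with*

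$$r=\frac{4a}{a-1}\left(\ln n+3k+k\ln\Bigl(1+\frac{\ell\ln a}{k^2}\Bigr)\right).$$

To compare these bounds, recall the standard halving argument. Start with $2^{\lfloor\log_2n\rfloor}$ experts. Let half of those that have not yet erred predict $b_1$ and the other half $-b_1$, and choose as outcome whichever of $\pm b_1$ is farther from the prediction. In $\lfloor\log_2n\rfloor$ trials this forces

$$r\ge\lfloor\log_2n\rfloor \tag{4}$$

on every algorithm.

**Corollary 1.** *Fix $a>1$, and let $r^*$ be the infimum of the values $r$ for which some averaging algorithm satisfies (2).*

*(a) On sequences of unrestricted length, $r^*=\Omega(k\ln n/\ln k)$ for $2\le k\le n$, and $r^*=\Theta(n)$ for $k\ge n$.*

*(b) Let $2\le k\le n\le2^\ell$ and $\ell\ge k^2$, and put $D=1+\ln(\ell/k^2)$. On sequences of at most $\ell$ trials,*

$$r^*=\Omega\bigl(\ln n+k\min\{D,\log_kn\}\bigr)\qquad\text{and}\qquad r^*=O(\ln n+kD).$$

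*Proof.* The upper bounds follow from Theorem 3. For $k<16$, the lower bound in (b) follows from (4). Otherwise let $m$ be the largest power of two not exceeding $k/16$, and let

$$d=\bigl\lfloor\min\{\log_kn,\ 1+\log_{162}(\ell/k^2)\}\bigr\rfloor\ge1.$$

Then $(8m)^d\le n$. Since $d\le2^{d-1}$, we also have $2dm^281^d\le k^2\,162^{d-1}\le\ell$. Theorem 1 and (4) now give (b). For (a), let $\ell$ tend to infinity, and use $\min\{k,n\}$ in place of $k$ when choosing $m$ and $d$. □

The bounds in (b) agree up to a constant when $n\ge k^D$, and up to a factor $O(\ln k)$ when $\ell$ is polynomial in $n$. For unrestricted length and $k$ much smaller than $n$, we do not know whether the lower bound in (a) is attained.

Our last theorem limits all algorithms.

**Theorem 4.** *Suppose that an algorithm satisfies (2) on every sequence, with $a\ge1$. Let $g$ be a positive integer.*

*(a) If its predictions lie in $B$ and $k\ge2\cdot3^g$, then $r\ge g/24$.*

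*(b) If $n\ge18ag+2$ and $k\ge(18ag+3)^{g+1}$, then $r\ge g/24$.*

*(c) If $k\ge2$, then $a>1$.*

Table 1 collects the cases in which these results determine the optimal order.

**Table 1.** The optimal $r$ in (2) for fixed $a>1$. The length is unrestricted except in the last row.

| algorithms | range | optimal $r$ |
|---|---|---|
| predictions in $B$ | all $n$ and $k$ | $\Theta(\ln n+\ln k)$ |
| arbitrary | $k\le n$ | $\Theta(\ln n)$ |
| arbitrary | worst case over $k$ | $\Theta(n)$ |
| averaging | $k\ge n$ | $\Theta(n)$ |
| averaging, $\ell\ge k^2$ trials | $k\ge2$, $k^D\le n\le2^\ell$ | $\Theta(\ln n+kD)$ |

## 4 The Basic Lower Bound Proof

The adversary for Theorem 1 maintains a cluster of nearly parallel directions, each with an expert that has been perfect in it. If the weights do not reproduce the outcome from correct advice, the adversary causes small errors without giving up any expert. If they do, they amplify suitably chosen wrong advice by a factor of order $\sqrt m$. The adversary then causes one large error on a whole subcluster and continues inside it.

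**The directions.** Let $h_1,\dots,h_m$ be the columns of an $m\times m$ Hadamard matrix, divided by $\sqrt m$ and regarded as vectors in the span of $b_1,\dots,b_m$. They form an orthonormal basis of this span, and $|h_j\cdot b_{j'}|=m^{-1/2}$ for $j,j'\le m$. Let $\mathcal W$ be the list of the $4m$ vectors $\pm b_j,\pm h_j$ with $j\le m$. Expanding a vector of one basis in the other gives

$$|z\cdot w|\le m^{-1/2}\sum_{j=1}^m\bigl(|z\cdot b_j|+|z\cdot h_j|\bigr)\qquad(w\in\mathcal W,\ z\in\mathbf R^k). \tag{5}$$

If $w$ is drawn uniformly from $\mathcal W$, then

$$\mathrm E[w]=0\qquad\text{and}\qquad\mathrm E[(z\cdot w)^2]=\frac1m\sum_{j=1}^m(z\cdot b_j)^2. \tag{6}$$

Label $(8m)^d$ of the experts by the sequences $((w_1,\sigma_1),\dots,(w_d,\sigma_d))$ with $w_s\in\mathcal W$ and $\sigma_s\in\{0,1\}$. To the expert $i$ with this label assign

$$u_i=b_k+\sum_{s=1}^d9^{-s}w_s.$$

Since $k>m$, we have $u_i\cdot b_k=1$ and $\|u_i\|^2\le65/64$. Let $U$ consist of the normalized vectors $u_i$. It suffices to force $\mathrm{Loss}^{u_i}_A\ge md/64$ and $\mathrm{Loss}^{u_i}_{\mathcal E_i}=0$ for some $i$.

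**The stages.** There are $d$ stages. When stage $s$ begins, the first $s-1$ pairs of a label have been fixed. We call an expert *live* if its label begins with these pairs, and we put $v=b_k+\sum_{j<s}9^{-j}w_j$. We maintain

$$\mathrm{Loss}^{u_i}_{\mathcal E_i}=0\quad\text{and}\quad\mathrm{Loss}^{u_i}_A\ge(s-1)m/64\qquad\text{for every live } i. \tag{7}$$

In the rest of this section, sums over $i$ run over the live experts.

In every trial, each live expert predicts $\xi_ib_k$ for some $\xi_i\in[-1,1]$, and all other experts predict 0. Then

$$\widehat y=\sum_i\xi_ig_i,\qquad\text{where } g_i=W_ib_k.$$

The vectors $g_i$ are determined by the past, so the adversary knows them before choosing the $\xi_i$. This is the only property of averaging algorithms that we use. The adversary computes

$$\tau=\sum_ig_i\cdot(u_i-v)$$

and distinguishes two cases.

**Case 1: $\tau<3m/4$.** Each $u_i-v$ lies in the span of $b_1,\dots,b_m$. Hence $\tau=\tau_1+\dots+\tau_m$, where

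$$\tau_j=\sum_i(g_i\cdot b_j)\bigl((u_i-v)\cdot b_j\bigr).$$

Choose $j$ with $\tau_j<3/4$, and set

$$y=\tfrac12\bigl(b_j-(v\cdot b_j)b_k\bigr),\qquad\xi_i=u_i\cdot y=\tfrac12(u_i-v)\cdot b_j.$$

These choices are legal, because $|v\cdot b_j|\le1/8$ and $\|u_i-v\|\le1/8$. Each live expert is exactly right in its own direction, so (7) is preserved and the stage continues.

The algorithm's error satisfies $b_j\cdot\varepsilon_0=(\tau_j-1)/2<-1/8$. For a uniformly random live expert $i$, the vectors $w_s,\dots,w_d$ are independent and uniform on $\mathcal W$. The mean of $(u_i\cdot\varepsilon_0)^2$ is therefore at least the variance of $9^{-s}w_s\cdot\varepsilon_0$, which by (6) is at least $81^{-s}/(64m)$.

If Case 1 occurs $dm^281^s$ times in stage $s$, the mean of $\mathrm{Loss}^{u_i}_A$ over the live experts is at least $md/64$. Some live expert then meets our goal, and we stop.

**Case 2: $\tau\ge3m/4$.** Define the seminorm $N(z)=\sum_i|g_i\cdot z|$. Choose $w^*\in\mathcal W$ to maximize $N(v+9^{-s}w^*)$, and put $v'=v+9^{-s}w^*$ and $\Lambda=N(v')$. Since $\mathcal W$ is symmetric, every $w\in\mathcal W$ satisfies

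$$9^{-s}N(w)\le\tfrac12N(v+9^{-s}w)+\tfrac12N(v-9^{-s}w)\le\Lambda. \tag{8}$$

Each $u_i-v$ is a combination of vectors of $\mathcal W$ whose coefficients are positive and sum to at most $\frac98\,9^{-s}$. Applying (5) with $z=g_i$, summing over $i$, and then using (8), we get

$$\tau\le\frac98\,9^{-s}m^{-1/2}\sum_{j=1}^m\bigl(N(b_j)+N(h_j)\bigr)\le\frac94\sqrt m\,\Lambda.$$

Thus $\Lambda\ge\sqrt m/3$.

The bit $\sigma_s$ splits the live experts into two halves. One of them, say $H$, satisfies $\sum_{i\in H}|g_i\cdot v'|\ge\Lambda/2$. Set $\xi_i=\operatorname{sign}(g_i\cdot v')$ for $i\in H$ and $\xi_i=0$ otherwise, and let $y=0$. Then

$$\widehat y\cdot v'\ge\Lambda/2\qquad\text{and}\qquad|\widehat y\cdot z|\le N(z)\quad\text{for all } z.$$

End the stage by fixing $w_s=w^*$ and giving $\sigma_s$ the value it has outside $H$. Every expert $i$ that remains live predicted 0 and made no error. By (8), it also satisfies

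$$N(u_i-v')\le\sum_{j>s}9^{s-j}\Lambda\le\Lambda/8.$$

The algorithm's error in the direction $u_i$ is therefore

$$\widehat y\cdot u_i\ge\frac\Lambda2-\frac\Lambda8\ge\frac{\sqrt m}8.$$

This adds at least $m/64$ to its loss, and gives (7) for $s+1$.

If all $d$ stages are completed, the one remaining live expert meets our goal. Stage $s$ has at most $dm^281^s$ trials, so there are at most $2dm^281^d$ in total. This proves Theorem 1. □

## 5 Upper Bounds Based on Matrix Potentials

We first record a property of the rule (3). Suppose that $\widehat y$ minimizes $J$ over $B$ or over $\mathbf R^k$. Since $y\in B$, the derivative of $J$ at $\widehat y$ in the direction $y-\widehat y$ is nonnegative. This says that

$$\sum_i\varepsilon_0^{\mathrm T}M_i(\varepsilon_0-\varepsilon_i)\le0. \tag{9}$$

Writing $\varepsilon_i=\varepsilon_0+(\varepsilon_i-\varepsilon_0)$ and expanding, we obtain

$$\sum_i\varepsilon_0^{\mathrm T}M_i\varepsilon_0\le\sum_i\varepsilon_i^{\mathrm T}M_i\varepsilon_i. \tag{10}$$

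We also use standard facts about symmetric matrices. The function $H\mapsto\operatorname{tr}e^H$ is convex, with gradient $e^H$. For a unit vector $u$ we have $u^{\mathrm T}Hu\le\ln\operatorname{tr}e^H$. The Golden–Thompson inequality states that $\operatorname{tr}e^{H+K}\le\operatorname{tr}(e^He^K)$, and we apply it as in [TRW05]. For $\|z\|\le2$ and real $c$, bounding $\lambda\mapsto e^{c\lambda}$ by its chord on $[0,4]$ gives $\exp(czz^{\mathrm T})\preceq I+\frac14(e^{4c}-1)zz^{\mathrm T}$. Hence

$$\operatorname{tr}\exp(H+czz^{\mathrm T})\le\operatorname{tr}e^H+\frac{e^{4c}-1}4\,z^{\mathrm T}e^Hz. \tag{11}$$

*Proof of Theorem 2.* (a) Because of the projection, $\varepsilon_0$ has norm at most 2, as do the experts' errors. Write $M_{t,i}=e^{H}$. By convexity and (11),

$$\begin{aligned}\operatorname{tr}M_{t+1,i}&\le\tfrac12\operatorname{tr}\exp(H+2\alpha\varepsilon_0\varepsilon_0^{\mathrm T})+\tfrac12\operatorname{tr}\exp(H-2\beta\varepsilon_i\varepsilon_i^{\mathrm T})\\&\le\operatorname{tr}M_{t,i}+\frac\gamma8\bigl(\varepsilon_0^{\mathrm T}M_{t,i}\varepsilon_0-\varepsilon_i^{\mathrm T}M_{t,i}\varepsilon_i\bigr).\end{aligned}$$

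By (10), the potential $\sum_i\operatorname{tr}M_{t,i}$ never exceeds its initial value $nk$. Thus, for all $i$ and all unit $u$,

$$\alpha\,\mathrm{Loss}^u_A-\beta\,\mathrm{Loss}^u_{\mathcal E_i}\le\ln(nk).$$

The inequalities $-(1-\gamma)\ln(1-\gamma)\le\gamma-\gamma^2/2\le\ln(1+\gamma)$ give $\beta\le a\alpha$. Also $\alpha\ge\frac18\gamma\ln2\ge\gamma/12$. Dividing by $\alpha$ proves (a).

(b) Let $\omega_{u,i}=\exp((\mathrm{Loss}^u_A-\mathrm{Loss}^u_{\mathcal E_i})/8)$, computed on the past trials. Predict with a minimizer of (3) over $B$, using $M_i=\sum_{u\in U}\omega_{u,i}uu^{\mathrm T}$. As in [KW99], the function $e^{-q^2/8}$ is concave on $[-2,2]$. Its tangent at $p$ gives

$$e^{(p^2-q^2)/8}\le1+p(p-q)/4\qquad(p,q\in[-2,2]).$$

Take $p=u\cdot\varepsilon_0$ and $q=u\cdot\varepsilon_i$, multiply by $\omega_{u,i}$, and sum. By (9), the sum of the $\omega_{u,i}$ does not increase. Each of them therefore stays at most $n|U|$. □

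Without the projection, $\varepsilon_0$ can be long, and (11) no longer applies to it. BAA absorbs this error into the slack matrix $Z$, which the term $-\ln\det Z$ keeps positive definite. Related uses of barriers appear in [BSS12] and, combined with an entropy, in [BCL18].

*Proof of Theorem 3.* (a) We use the Widrow–Hoff rule and its usual analysis [CBLW96]. The point is that the rule is linear in the outcomes, so one run serves all directions. Let $\gamma=1-1/a$ and $\bar x_t=\frac1n\sum_jx_{t,j}$, and set

$$W_{1,j}=I/n,\qquad W_{t+1,j}=W_{t,j}-\frac\gamma n\,\varepsilon_{t,0}(x_{t,j}-\bar x_t)^{\mathrm T}.$$

These matrices always sum to $I$. Fix $i$ and a unit vector $u$, and define vectors in $\mathbf R^{nk}$ by

$$\Delta_t=(W_{t,j}^{\mathrm T}u-\delta_{ij}u)_{j=1}^n,\qquad z_t=(x_{t,j}-\bar x_t)_{j=1}^n.$$

With $p=u\cdot\varepsilon_{t,0}$ and $q=u\cdot\varepsilon_{t,i}$, we have $\Delta_t\cdot z_t=p-q$ and $\Delta_{t+1}=\Delta_t-(\gamma/n)pz_t$. Since $\|z_t\|^2\le n$,

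$$\frac n\gamma\bigl(\|\Delta_t\|^2-\|\Delta_{t+1}\|^2\bigr)\ge2p(p-q)-\gamma p^2\ge p^2-aq^2.$$

Summing over $t$ and using $\|\Delta_1\|^2=1-1/n$ proves (a).

(b) If $Z$ has eigenvalues $\lambda_j$, then $\Phi_t(Z)$ is at least $\sum_j(\lambda_j/k-\ln\lambda_j)$ minus a constant. Hence the minimum $P_t=\Phi_t(Z_t)$ is attained. The gradient vanishes there, which means that

$$\sum_iM_{t,i}=Z_t^{-1}.$$

We claim that $P_{t+1}\le P_t$. Let $V=\sum_i\varepsilon_i^{\mathrm T}M_{t,i}\varepsilon_i$. The normalization gives $V\le4$, so by (10),

$$\alpha\,\varepsilon_0^{\mathrm T}Z_t^{-1}\varepsilon_0\le\alpha V\le\gamma<1.$$

Therefore $Z'=Z_t-\alpha\varepsilon_0\varepsilon_0^{\mathrm T}$ is positive definite, and

$$\det Z'=(1-\alpha\,\varepsilon_0^{\mathrm T}Z_t^{-1}\varepsilon_0)\det Z_t\ge(1-\alpha V)\det Z_t.$$

We have $\alpha C_{t+1,0}+Z'=\alpha C_{t,0}+Z_t$. In passing from $\Phi_t(Z_t)$ to $\Phi_{t+1}(Z')$, the $i$th exponent thus changes only by $-\beta\varepsilon_i\varepsilon_i^{\mathrm T}$. Since $(1-e^{-4\beta})/4=\alpha$, inequality (11) shows that the sum of the traces is multiplied by at most $1-\alpha V$. The two factors cancel, so $P_{t+1}\le\Phi_{t+1}(Z')\le P_t$.

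After $\ell$ trials we therefore have

$$P_{\ell+1}\le\Phi_1(kI)=\ln(nk)+k-k\ln k.$$

Let $Z=Z_{\ell+1}$, let $F$ be the first term of $\Phi_{\ell+1}(Z)$, and let $\zeta=\operatorname{tr}Z/k^2$. The inequality of the arithmetic and geometric means gives $\det Z\le(k\zeta)^k$, so

$$F\le\ln(nk)+k+k\ln\zeta. \tag{12}$$

For a bound in the other direction, apply Jensen's inequality to the $nk$ eigenvalues of the exponents. Since $\operatorname{tr}C_{\ell+1,i}\le4\ell$ for $i\ge1$, this gives

$$F\ge\ln(nk)+k\zeta-(\ell\ln a)/k.$$

Combining the two bounds with $\ln\zeta\le\zeta/2$ yields $\zeta\le2(1+\ell\ln a/k^2)$. Finally, $Z$ is positive definite, so (12) gives

$$\alpha\,\mathrm{Loss}^u_A-\beta\,\mathrm{Loss}^u_{\mathcal E_i}\le F\le\ln n+3k+k\ln(1+\ell\ln a/k^2).$$

Divide by $\alpha$ and note that $\beta/\alpha=a\ln a/(a-1)\le a$. □

## 6 Arbitrary Prediction Rules

For parts (a) and (b) of Theorem 4 we let the coordinates play an elimination tournament, a device familiar from on-line load balancing [ANR95]. An algorithm that follows many experts in orthogonal directions must make a long prediction. One that does not must err in a direction where an expert may be right.

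**Lemma 1.** *Let $m$ be even with $2\le m\le n$, and let $k\ge m(m+1)^g$. For every algorithm there is a sequence on which $\mathcal E_1$ loses at most $4g$ in every unit direction and one of the following holds.*

*(i) In some trial, $y_t=0$ and $\|\widehat y_t\|^2>(m+2)/4$.*

*(ii) The algorithm loses at least $g/24$ along a coordinate axis on which some expert loses nothing.*

*Proof.* Give each of the first $m$ experts its own stock of $(m+1)^g$ coordinates. The other experts always predict 0.

In a *match*, we take one coordinate $j_i$ from each stock, and expert $i$ predicts $b_{j_i}$. If $\|\widehat y\|^2>(m+2)/4$, we choose $y=0$ and stop. Otherwise at least $m/2$ of the numbers $\widehat y\cdot b_{j_i}$ are at most $1/\sqrt2$. We choose one such $i$ and set $y=b_{j_i}$. We say that expert $i$ and coordinate $j_i$ *win*. On this coordinate the expert loses nothing, while the algorithm loses at least $(1-1/\sqrt2)^2>1/12$.

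The matches are grouped into $g$ rounds. Suppose that a round starts with stocks of size $(m+1)L$. We play matches on coordinates not yet used in this round, always choosing a winner with fewer than $L$ wins in the round, until $m/2$ experts have $L$ wins. A winner can always be found, because fewer than $m/2$ experts are excluded before the round ends.

A round takes at most $mL$ matches, so every stock retains $L$ unused coordinates. The experts with $L$ wins keep their winning coordinates, and the others keep $L$ unused ones. All remaining coordinates are discarded.

After $g$ rounds, $m$ coordinates remain, with $gm/2$ wins among them. One has at least $g/2$ wins, so the algorithm loses at least $g/24$ on it. It has won every match in which it took part. In all other matches, both its owner's prediction and the outcome were zero on it. This gives (ii).

Whether or not we stop early, each coordinate takes part in at most $g$ matches. For unit $u$, both $\sum_t(u\cdot y_t)^2$ and $\sum_t(u\cdot x_{t,1})^2$ are therefore at most $g$. Hence $\mathrm{Loss}^u_{\mathcal E_1}\le4g$. □

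*Proof of Theorem 4.* (a) Apply Lemma 1 with $m=2$. Predictions in $B$ rule out (i).

(b) Apply Lemma 1 with $m=2\lceil9ag\rceil$. Alternative (ii) gives the claim directly. Under (i), use (2) with $\mathcal E_1$ and $u=\widehat y_t/\|\widehat y_t\|$. This gives $m/4\le4ag+r$, so $r\ge ag/2$.

(c) We reduce to the Bayesian lower bound argument for on-line regression [Vov01]. Suppose that (2) holds with $a=1$. Let $\mathcal E_1$ always predict 0, and let the other experts always predict $b_1$. Draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, let $y_t=\eta_tb_2$, where the $\eta_t$ are independent signs with mean $\theta$. Write $z_t=\widehat y_t\cdot b_1$ and $p_t=\widehat y_t\cdot b_2$.

Expert $\mathcal E_1$ is perfect in the direction $b_1$, so $\sum_tz_t^2\le r$. Now compare with $\mathcal E_2$ along $\theta b_1+b_2$, a vector of squared norm at most 2:

$$\sum_t\bigl((\theta z_t+p_t-\eta_t)^2-(\theta-\eta_t)^2\bigr)\le2r.$$

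Taking expectations gives $\sum_t\mathrm E[(\theta z_t+p_t-\theta)^2]\le2r$, and hence $\sum_t\mathrm E[(p_t-\theta)^2]\le6r$.

However, $p_t$ depends only on $\eta_1,\dots,\eta_{t-1}$. Its mean squared error is at least the expected posterior variance of $\theta$, which equals $2/(3(t+1))$. The sum of these terms diverges, a contradiction. □
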